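# A Short Proof of the Facet Theorem for Multipartite Implication Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piecewise-linear relaxations of mixed-integer nonlinear programs select intervals by means of binary variables. The dependencies among these selections are described by the multipartite implication polytope (MPIP), in which every combination of input choices admits at least one output and every output can occur. Braun, Burlacu, Kuen, and Rolsing showed that each facet of this polytope comes from a lower bound or from a so-called general MPIP inequality. We give a short direct proof. The main condition, a bound on the range of the coefficients, follows by changing one input choice at a vertex of the facet. The argument covers single-valued and set-valued implications at once and leaves the inequality unmodified. It also applies to valid equations, so that lower bounds and general MPIP inequalities describe the polytope whatever its dimension.

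**Keywords:** Multipartite Implication Polytope, Facets, Multiple-Choice Constraints, Exchange Argument, Piecewise-Linear Relaxations

## 1 Introduction

A common way to solve a mixed-integer nonlinear program is to subdivide the domains of its variables and relax each nonlinearity piece by piece. The resulting mixed-integer linear program has a group of binary variables for each subdivided domain. These groups depend on one another, since the intervals chosen for the arguments of a function limit the intervals in which its value can lie. Linear inequalities expressing this dependence can serve as cutting planes, which raises the question of which inequalities are needed.

For two arguments and a uniquely determined output, the relevant convex hull is the bipartite implication polytope of Burlacu, Gemander, and Kuen [2], who describe it by means of $n$-block inequalities. Braun, Burlacu, Kuen, and Rolsing [1] allow any number of arguments as well as sets of admissible outputs. Their main theorem states that every facet not induced by a lower bound is induced by an inequality with two properties. First, the output coefficients are as small as validity permits. Second, the coefficients of each input group vary no more than those of the output group. The single-valued case is [1, Theorem 2]. The set-valued case is [1, Theorem 3], whose proof is stated to be analogous.

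The only earlier proof known to us is the one in [1, Appendix A], and most of it concerns the second property. There, the coefficients are taken to be integral and are aligned by adding multiple-choice equations, with the help of an identity for their maxima [1, Lemma 2]. Negative coefficients are then replaced by zero. An argument by contradiction shows that the new inequality is valid, and a domination argument finishes the proof.

**Contribution.** We prove both cases of the theorem under the assumptions of [1], replacing all of the steps just listed by a comparison of two vertices. We start from a vertex of the facet that selects the smallest coefficient of an input group and switch that group to its largest coefficient. The result is again a vertex once the output is adjusted, so the output coefficients must make up the difference. The same argument applies to the equations of the polytope, which yields a complete linear description. We do not reprove the more specific $n$-block form of the bipartite description in [2].

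The techniques are classical. Our treatment of the lower bounds and of the first property is the one in [1, Appendix A]. It is standard for disjunctive hulls; see, for instance, the proof of [6, Theorem 12]. Modifying a tight vertex is the usual way to determine the signs of facet coefficients of monotone 0–1 polytopes; cf. [4]. The estimate we obtain is a finite counterpart of the fact that conjugate potentials in optimal transport vary no more than the cost; see [5, Section 1.2], and [3] for conjugate potentials with several marginals. Our contribution is the observation that this one exchange suffices for the facet theorem. None of these results is used in the proof.

**Structure of the Paper.** Section 2 defines the polytope and the inequalities. Section 3 proves the facet theorem, illustrates the argument, and derives the convex hull description. Section 4 concludes.

## 2 The Multipartite Implication Polytope and its Valid Inequalities

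This section fixes the notation, which follows [1]. We need only three textbook facts about a nonempty polytope $P$; see [7, Chapter 2]:

- Every face is the convex hull of the vertices of $P$ that it contains.
- A facet is inclusion-maximal among the faces other than $P$.
- The equations of the affine hull, together with one inducing inequality for each facet, describe $P$.

The last fact is used only in Section 3.2.

### 2.1 Definition

Let $\alpha,\beta,\gamma$ be positive integers, and write $[n]=\{1,\dots,n\}$. A vector $\mathbf j=(j_1,\dots,j_\gamma)\in[\alpha]^\gamma$ records one choice from each of $\gamma$ *implying sets*. A mapping

$$\Phi:[\alpha]^\gamma\to 2^{[\beta]}\setminus\{\emptyset\}$$

lists the elements of the *implied set* $[\beta]$ that are admissible for $\mathbf j$.

Throughout, every $l\in[\beta]$ belongs to some $\Phi(\mathbf j)$. This is the surjectivity convention of [1], and it is needed for the maxima in Definition 1 below to exist. It costs no generality, since an index that never occurs gives a variable that is identically zero and can be deleted.

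For $\mathbf j\in[\alpha]^\gamma$ and $l\in\Phi(\mathbf j)$, let

$$\mathbf v_{\mathbf j,l}=(\mathbf x^1,\dots,\mathbf x^\gamma,\mathbf y)\in\{0,1\}^{\alpha\gamma+\beta}$$

be the point with $x^1_{j_1}=\dots=x^\gamma_{j_\gamma}=y_l=1$ and all other entries zero. We study the polytope

$$P:=\operatorname{conv}\{\mathbf v_{\mathbf j,l} : \mathbf j\in[\alpha]^\gamma,\ l\in\Phi(\mathbf j)\}.$$

This is the set implication polytope $P^S(\Phi)$ of [1]. If $\Phi(\mathbf j)=\{\varphi(\mathbf j)\}$ for a surjection $\varphi:[\alpha]^\gamma\to[\beta]$, it is the multipartite implication polytope $P(\varphi)$.

As the points $\mathbf v_{\mathbf j,l}$ are binary, they are exactly the vertices of $P$. By the assumptions on $\Phi$, each variable equals $1$ at some vertex of $P$. The *lower bounds* are the inequalities $x^i_j\ge0$ and $y_l\ge0$.

### 2.2 General MPIP Inequalities

Any linear inequality in these variables can be written as

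$$\sum_{i\in[\gamma]}\sum_{j\in[\alpha]}a^i_jx^i_j\le\sum_{l\in[\beta]}b_ly_l+c \tag{1}$$

with real coefficients. We denote the extreme entries of $\mathbf a^i$ and $\mathbf b$ by $a^i_{\min},a^i_{\max}$ and $b_{\min},b_{\max}$, and abbreviate

$$s(\mathbf j):=\sum_{i\in[\gamma]}a^i_{j_i}-c.$$

Evaluating (1) at the vertices shows that it is valid for $P$ if and only if

$$s(\mathbf j)\le b_l\qquad\text{for all }\mathbf j\in[\alpha]^\gamma,\ l\in\Phi(\mathbf j). \tag{2}$$

In that case, $\mathbf v_{\mathbf j,l}$ lies on the induced face if and only if $s(\mathbf j)=b_l$.

**Definition 1** ([1, Definitions 1 and 2]). *Inequality (1) is a* general MPIP inequality *if*

$$b_l=\max\{s(\mathbf j):\mathbf j\in[\alpha]^\gamma,\ l\in\Phi(\mathbf j)\}\qquad\text{for all }l\in[\beta], \tag{a}$$

$$a^i_{\max}-a^i_{\min}\le b_{\max}-b_{\min}\qquad\text{for all }i\in[\gamma]. \tag{b}$$

For single-valued mappings, these inequalities form the class called $\mathcal S$ in [1]. Since (a) implies (2), every general MPIP inequality is valid for $P$.

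## 3 Facets of the Multipartite Implication Polytope

We first prove the facet theorem and then apply its proof to the affine hull.

### 3.1 The Facet Theorem

The following statement contains Theorems 2 and 3 of [1].

**Theorem 1.** *Assume that every $\Phi(\mathbf j)$ is nonempty and that these sets cover $[\beta]$. If a facet $F$ of $P$ is not induced by a lower bound, then every valid inequality inducing $F$ is a general MPIP inequality.*

*Proof.* We first note that

$$\text{each variable equals }1\text{ at some vertex of }F. \tag{3}$$

Otherwise, some variable vanishes on $F$, so $F$ lies in the face induced by its lower bound. That face is not $P$, because the variable equals $1$ at some vertex of $P$. Hence it equals the facet $F$, contrary to the hypothesis.

Now let (1) be a valid inequality inducing $F$.

**Property (a):** Fix $l\in[\beta]$. By (3), some vertex $\mathbf v_{\mathbf j,l}$ lies on $F$, so the upper bound $b_l$ in (2) is attained.

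**Property (b):** Fix $i\in[\gamma]$. By (3), there is a vertex $\mathbf v_{\mathbf j,l}\in F$ with $a^i_{j_i}=a^i_{\min}$. Obtain $\mathbf j'$ from $\mathbf j$ by replacing $j_i$ with an index at which $\mathbf a^i$ is largest, and pick any $l'\in\Phi(\mathbf j')$. We have $s(\mathbf j)=b_l$, and (2) gives $s(\mathbf j')\le b_{l'}$. Therefore,

$$a^i_{\max}-a^i_{\min}=s(\mathbf j')-s(\mathbf j)\le b_{l'}-b_l\le b_{\max}-b_{\min}.\qquad\square$$

The next example illustrates the exchange and shows that (b) can hold with equality.

**Example 1.** *Let $\alpha=\beta=\gamma=2$, with $\Phi(2,2)=\{2\}$ and $\Phi(\mathbf j)=\{1\}$ otherwise. In the coordinates $(x^1_2,x^2_2,y_2)$, the polytope is the tetrahedron with vertices $(0,0,0)$, $(1,0,0)$, $(0,1,0)$, and $(1,1,1)$. The last three span the facet induced by*

$$x^1_2+x^2_2\le y_2+1.$$

*For $i=1$, the proof starts at $\mathbf j=(1,2)$, $l=1$ and moves to $\mathbf j'=(2,2)$, $l'=2$. Both sides of the inequality increase by one, and $a^1_{\max}-a^1_{\min}=b_{\max}-b_{\min}=1$.*

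The exchange relies on $\Phi(\mathbf j')$ being nonempty. This assumption, which is part of the definition in [1], cannot be dropped.

**Example 2.** *Let $\alpha=\gamma=2$ and $\beta=1$, and suppose that we allowed $\Phi(2,2)=\emptyset$, with $\Phi(\mathbf j)=\{1\}$ otherwise. Then $P$ is a triangle, and $x^1_2+x^2_2\le1$ induces one of its edges. No variable vanishes on this whole edge, so no lower bound induces it. Since $\beta=1$, condition (b) forces each $\mathbf a^i$ to be constant. Both sides of an inequality satisfying (b) are thus constant on $P$, so it cannot induce the edge either.*

### 3.2 Convex Hull Description

Besides the multiple-choice equations $\sum_jx^i_j=1$ and $\sum_ly_l=1$, the polytope may satisfy further equations. For instance, $\alpha=\beta$ and $\Phi(\mathbf j)=\{j_1\}$ give $\mathbf y=\mathbf x^1$. A linear description has to account for these as well, and the proof above already does so.

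**Corollary 1.** *Under the assumptions on $\Phi$ in Theorem 1, the polytope $P$ is the solution set of the lower bounds and finitely many general MPIP inequalities.*

*Proof.* All of these inequalities are valid, and Theorem 1 supplies one for each facet. Each of the finitely many equations defining the affine hull is a pair of opposite valid inequalities that induce the face $F=P$. This face satisfies (3), which is the only property of $F$ used in verifying (a) and (b). Hence both are general MPIP inequalities. $\square$

## 4 Conclusion

The facet theorem of [1] rests on two observations. A facet that is not induced by a lower bound uses every choice at one of its vertices, and any choice in an implying set can be changed if the implied choice is adjusted. The first gives condition (a), and the two together give condition (b). The argument is the same for single-valued and set-valued mappings, and for facets and valid equations.

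Conditions (a) and (b) are necessary for a facet not induced by a lower bound, but they are not sufficient, as already noted in [1]. Singling out the facets for particular families of mappings is a separate question that we have not addressed.
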